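\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mc}{\mathrm{i}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}

\title{A short convergence proof for the scaling-and-squaring computation of inverse matrix $\varphi$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaling-and-squaring method of Aceto and Gemignani computes $(\varphi_\ell(A))^{-1}$, for a matrix $A$ with spectrum in the open left half-plane, by a sequence of Newton-Schulz iterations. In exact arithmetic, convergence of the squaring steps rests on the inequality $|1-\varphi_\ell(2z)/\varphi_\ell(z)|<1$ for $\re z<0$. For $\ell\ge2$, their preprint proves it under a hypothesis that is checked only numerically. We give a short proof for all integers $\ell\ge1$ that needs no such hypothesis. For $\ell\geq 2$ it uses only the Taylor series of $\varphi_\ell$, one differential identity along a ray, and the Cauchy-Schwarz inequality.
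\end{abstract}

\section{Introduction}

Exponential integrators are built from the entire functions
\begin{equation}\label{def}
\varphi_\ell(z)=\sum_{k=0}^{+\infty}\frac{z^k}{(\ell+k)!}
=\frac{1}{(\ell-1)!}\int_0^1 e^{(1-\xi)z}\,\xi^{\ell-1}\,d\xi,
\qquad \ell=1,2,\ldots.
\end{equation}
Their reciprocals $\psi_\ell=1/\varphi_\ell$, evaluated at a matrix, occur in differential problems with non-local boundary conditions. Rational approximations of $\psi_1(A)$ were developed in \cite{BEG}, and the inversion of $\varphi_\ell(A)$ by Newton's iteration was studied in \cite{Gem}. Building on the scaling-and-squaring method for $\varphi_\ell(A)$ of \cite{SW}, Aceto and Gemignani \cite{AG} proposed to pass from $\psi_\ell(B)$ to $\psi_\ell(2B)$ by the Newton-Schulz iteration. Their main convergence result is the inequality
\begin{equation}\label{goal}
|\C_\ell(z)|<1\quad\text{for }\re z<0,
\qquad\text{where}\quad
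\C_\ell(z):=1-\frac{\varphi_\ell(2z)}{\varphi_\ell(z)}.
\end{equation}

The case $\ell=1$ is an explicit computation. For $\ell\ge2$, the proof of \cite[Theorem~3.4]{AG} applies the maximum modulus principle on a large square. It requires a theorem on the zeros of confluent hypergeometric functions, a two-sided estimate on the negative real axis, and an asymptotic formula at infinity. On the imaginary axis it assumes that
\begin{equation}\label{hyp}
|\C_\ell(\mc y)|\le 2\,|\C_\ell(-y)|,\qquad y\ge0,
\end{equation}
for which numerical evidence is given. We know of no earlier unconditional proof of \eqref{goal} for general $\ell$. Our references are to the preprint \cite{AG}; we have not had access to the text of its journal version.

In this paper we prove \eqref{goal} without any of these ingredients. We fix $z$ with $\re z<0$ and study $g(t)=\varphi_\ell(tz)$ as a function of the real variable $t>0$. For $\ell\ge2$, the differential equation of $g$ gives $t|g'|^2<-(|g|^2)'$, so $g$ can move only by losing modulus. Integration from $t=1$ to $t=2$ yields \eqref{goal} and, at the same time, $\varphi_\ell(z)\neq0$.

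The underlying technique is classical. Multiplying a differential equation by a conjugate solution and integrating along a path is the idea of Hille's Green transform \cite{Hille}, which was used in \cite{BMN} to locate zeros of Whittaker and Kummer functions. Monotone quadratic expressions in a solution and its derivative go back to Sonin; see \cite[Section~7.31]{Szego}. Our contribution is the choice of the expression $|g|^2-|(tg)'|^2$ and its use to compare $\varphi_\ell(z)$ with $\varphi_\ell(2z)$. The proofs invoke no result from these works or from \cite{AG}.

Section~\ref{sec:method} recalls the squaring step and contains the convergence analysis, whose main result is Theorem~\ref{main}. Section~\ref{sec:end} gives concluding remarks.

\section{The scaling-and-squaring method}\label{sec:method}

The Newton-Schulz iteration for inverting $M\in\mathbb C^{n\times n}$ is
\begin{equation}\label{NS}
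X_{k+1}=2X_k-X_kMX_k,\qquad k\ge0.
\end{equation}
Since $I-X_{k+1}M=(I-X_kM)^2$, we have
\begin{equation}\label{res}
I-X_kM=(I-X_0M)^{2^k}.
\end{equation}
Thus $X_k$ converges quadratically to $M^{-1}$ whenever the spectral radius $\rho(I-X_0M)$ is less than $1$. The method of \cite{AG} is designed for the following matrices.

\begin{assumption}\label{ass}
The spectrum of $A\in\mathbb C^{n\times n}$ is contained in the open left half-plane.
\end{assumption}

The method first approximates $\psi_\ell(A/2^s)$ for a suitable integer $s$. Then, for $B=A/2^s,\ldots,A/2$ in turn, it performs a \emph{squaring step}, which computes $\psi_\ell(2B)$ by \eqref{NS} with
\[
M=\varphi_\ell(2B),\qquad X_0=\psi_\ell(B).
\]
The eigenvalues of $I-X_0M$ are the numbers $\C_\ell(\lambda)$, where $\lambda$ is an eigenvalue of $B$. Under Assumption~\ref{ass}, every squaring step is therefore well defined and convergent if $\varphi_\ell$ has no zeros in the open left half-plane and \eqref{goal} holds.

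\subsection{Convergence analysis}

As in \cite{AG}, we consider real arguments, then $\ell=1$, and then $\ell\ge2$. Here the three proofs are independent. The first recovers the sharper real bound of \cite[Theorem~3.2]{AG} and is not needed for \eqref{goal}.

\begin{theorem}\label{real}
Let $\ell\ge1$ and let $z\le0$ be real. Then $0\le\C_\ell(z)<1/2$.
\end{theorem}

\begin{proof}
The integral in \eqref{def} shows that $0<\varphi_\ell(2z)\le\varphi_\ell(z)$. For $t>0$, the substitution $u=t(1-\xi)$ gives
\[
t\,\varphi_\ell(tz)=\frac1{(\ell-1)!}\int_0^t e^{uz}\Big(1-\frac ut\Big)^{\ell-1}du,
\]
which is strictly increasing in $t$. Hence $\varphi_\ell(z)<2\varphi_\ell(2z)$.
\end{proof}

For $\ell=1$ we use the same explicit formula as \cite[Theorem~3.3]{AG}.

\begin{theorem}\label{one}
Let $\re z<0$. Then $\varphi_1(z)\ne0$ and $|\C_1(z)|<1$.
\end{theorem}

\begin{proof}
We have $\varphi_1(z)=(e^z-1)/z$ and $\C_1(z)=(1-e^z)/2$, with $|e^z|<1$.
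\end{proof}

We now come to the main result, which is \cite[Theorem~3.4]{AG} with the hypothesis \eqref{hyp} removed.

\begin{theorem}\label{main}
Let $\ell\ge2$ and $z=x+\mc y$ with $x<0$. Then $\varphi_\ell(z)\neq0$ and $|\C_\ell(z)|<1$.
\end{theorem}

\begin{proof}
For real $t\ge0$, put
\[
g(t)=\varphi_\ell(tz),\qquad h=g+tg',\qquad E=|g|^2-|h|^2.
\]
Then
\begin{equation}\label{ode}
h'+(\ell-1)g'=zh,
\end{equation}
because, by \eqref{def}, the coefficient of $t^k$ on each side is $(k+1)z^{k+1}/(\ell+k)!$. Using $tg'=h-g$, equation \eqref{ode} and $2\re(\bar gh)=|g|^2+|h|^2-|h-g|^2$, we find
\begin{align}
t\,(|g|^2)'&=2\re\big[\bar g\,(h-g)\big]=-E-|h-g|^2,\label{dg}\\
t\,(|h|^2)'&=2\re\big[\bar h\,\big(tzh-(\ell-1)(h-g)\big)\big]
=2tx|h|^2+(\ell-1)\big(E-|h-g|^2\big).\nonumber
\end{align}
Subtraction gives
\begin{equation}\label{energy}
tE'+\ell E=(\ell-2)\,|h-g|^2-2tx\,|h|^2.
\end{equation}
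The right-hand side is nonnegative, and it is positive for small $t>0$ since $h(0)=1/\ell!$. As $t^\ell E$ vanishes at $t=0$ and has derivative $t^{\ell-1}(tE'+\ell E)$, we get $E(t)>0$ for all $t>0$. Therefore \eqref{dg}, in which $h-g=tg'$, yields
\begin{equation}\label{key}
t\,|g'|^2<-(|g|^2)',\qquad t>0.
\end{equation}
By the Cauchy-Schwarz inequality,
\[
|g(1)-g(2)|^2\le\int_1^2|g'|^2\,dt\le\int_1^2t\,|g'|^2\,dt<|g(1)|^2-|g(2)|^2\le|g(1)|^2.
\]
Thus $|\varphi_\ell(z)-\varphi_\ell(2z)|<|\varphi_\ell(z)|$, which proves both assertions.
\end{proof}

This completes the proof of \eqref{goal}. For $\ell\ge2$, keeping the weight $t$ in the last step also gives a rate of convergence that does not depend on $\ell$ or on the matrix.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass} and in exact arithmetic, for every $\ell\ge1$ each squaring step, started from $X_0=\psi_\ell(B)$, is well defined and converges quadratically to $\psi_\ell(2B)$. If $\ell\ge2$, then moreover
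\[
\rho\big(I-X_k\,\varphi_\ell(2B)\big)\le\kappa^{2^k}\quad(k\ge0),
\qquad \kappa:=\frac{2\ln2}{1+\ln2}<0.82.
\]
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{res} and Theorems~\ref{one} and~\ref{main}. Now let $\ell\ge2$ and $\re z<0$. By the Cauchy-Schwarz inequality and \eqref{key},
\[
|g(1)-g(2)|^2\le\int_1^2\frac{dt}t\int_1^2t\,|g'|^2\,dt\le(\ln2)\big(|g(1)|^2-|g(2)|^2\big).
\]
Put $c=|\C_\ell(z)|$, so that $|g(2)/g(1)|\ge1-c>0$. Division by $|g(1)|^2$ gives $c^2\le(\ln2)(2c-c^2)$, and hence $c\le\kappa$. It remains to apply this bound to the eigenvalues of $B$ and use \eqref{res}.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that, in exact arithmetic, the squaring steps of \cite{AG} converge for every $\ell\ge1$ and every matrix with spectrum in the open left half-plane. For $\ell\ge2$ the proof rests on the identity \eqref{energy}, which comes from Kummer's equation along a ray, written as \eqref{ode}. The assumptions $\ell\ge2$ and $\re z<0$ each fix the sign of one term in this identity. The inequality \eqref{hyp} is neither used nor proved. The approximation of the starting matrix $\psi_\ell(A/2^s)$ and the effect of rounding errors are separate questions, which we have not considered.

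\begin{thebibliography}{9}

\bibitem{AG}
L. Aceto, L. Gemignani, Scaling-and-squaring method for computing the inverses of matrix $\varphi$-functions, arXiv:2501.10028 (2025).

\bibitem{BEG}
P. Boito, Y. Eidelman, L. Gemignani, Computing the reciprocal of a $\phi$-function by rational approximation, arXiv:1801.04573 (2018).

\bibitem{BMN}
I. Boussaada, G. Mazanti, S.-I. Niculescu, Some remarks on the location of non-asymptotic zeros of Whittaker and Kummer hypergeometric functions, arXiv:2106.03378 (2021).

\bibitem{Gem}
L. Gemignani, Efficient inversion of matrix $\phi$-functions of low order, Appl. Numer. Math. 192 (2023).

\bibitem{Hille}
E. Hille, Oscillation theorems in the complex domain, Trans. Amer. Math. Soc. 23 (1922), 350--385.

\bibitem{SW}
B. Skaflestad, W. M. Wright, The scaling and modified squaring method for matrix functions related to the exponential, Appl. Numer. Math. 59 (2009), 783--799.

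\bibitem{Szego}
G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, RI, 1975.

\end{thebibliography}

\end{document}
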